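# A Weyl law for the ranks of optimal control problems constrained by PDEs with uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank solvers for optimal control under uncertainty presuppose that the solution can be compressed. We determine how far this is possible for diffusion equations on a cube. The coefficient is a smooth, positive, increasing function of an untruncated Karhunen–Loève expansion in independent sub-Gaussian variables. The covariance is either separable exponential, in dimension $d=2$, or Matérn with smoothness $\nu<1$. We prove a Weyl law with an explicit constant for the singular values of the state. It needs no smallness of the variance, and it holds for every control whose $L^2$ norm has a moment of order greater than two. For a nonzero state, the least rank giving accuracy $\varepsilon$ is asymptotic to $c\,\varepsilon^{-1}$ in the first case and to $c\,\varepsilon^{-d/(1+\nu)}$ in the second. A fixed sine basis attains these orders. In the parabolic control problem the spatial tensor-train rank obeys the same law, whereas the temporal rank is polylogarithmic for targets analytic in time.

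---

Stochastic Galerkin discretizations of optimal control problems with random coefficients produce solution arrays that are often too large to store. Benner, Onwunta and Stoll [6] address this by combining block-diagonal preconditioners with a MINRES iteration in low-rank or tensor-train (TT) format. Related solvers appear in [12, 17]. The approach of [6] assumes that the optimal state and control have accurate approximations of small rank, and its authors single out the growth of TT-ranks as a remaining difficulty. No preconditioner or truncation strategy can go below the rank of the solution itself, so one would like to know that rank.

Most available results are upper bounds. Some come from sparse polynomial approximation [3, 4], and others from special piecewise constant coefficients [1]. Bachmayr, Cohen and Dahmen [2] compare sparse and low-rank approximation on particular examples, and [5] combines the two formats. For coefficients with Hölder exponents up to $\nu<1$, spatial regularity [9] and the general estimates of [14] give rank $O(\varepsilon^{-d/(1+\nu)-\delta})$ for every $\delta>0$. For the separable exponential covariance used in [6], this is $O(\varepsilon^{-4/3-\delta})$. We know of no earlier asymptotic formula for the singular values of the solution of a diffusion equation with a random coefficient.

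We prove such a formula for the two covariances named in the abstract. Write $a=\exp F(g)$, where the random field $g$ has a spectral density that behaves like $S_\infty(k)$ at high frequencies. As $\eta\to0$, the number of singular values of a nonzero state $y$ that exceed $\eta$ is asymptotic to

$$
(2\pi)^{-d}\operatorname{vol}\Big\{(x,k):\ S_\infty(k)\,|k|^{-4}\,\mathbb E\big[\gamma(x)\,(k\cdot\nabla y(x))^2\big]>\eta^2\Big\}.
$$

For Matérn fields, $\gamma=F'(g)^2$. For the separable covariance with variance $\sigma_g^2$, we have $\gamma=F'(g)^2+\sigma_g^2F''(g)^2$. The second term is invisible to linearization, and the rank exponent in this case is $1$ rather than $4/3$.

Apart from a moment condition, the control is arbitrary. In particular, it need not depend smoothly on the random variables. Hence changing the cost functional cannot change the exponent as long as that condition holds and the state is nonzero. We also show that choosing among exponentially many bases cannot improve the order, and that an unbounded variance penalty drives the optimal state to zero. For Matérn fields with $\nu\ge1$ and sufficiently regular forcing, we obtain the law in the interior and the corresponding global lower bound.

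Our high-frequency expansion follows the ideas of paralinearization [8, 15] and uses the commutator identity of [10]. Eigenvalue asymptotics for a given stationary kernel go back to Widom [19], and their stability under approximation to Birman and Solomyak [7]. The new steps are a decoupling of the solution from the fine scales of the coefficient, and a mixed-difference analysis of the separable case.

Section 1 fixes the setting. Section 2 proves the Weyl law and applies it to the stationary control problem. Section 3 treats the parabolic problem, and Section 4 lists what remains open.

## 1 Problem statement

Let $\mathcal D=(-1,1)^d$, and let $\|\cdot\|$ be the norm of $\mathcal H=L^2(\Omega\times\mathcal D)$. As in [6], we minimize

$$
\mathcal J(y,u)=\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|y-\mathbb Ey\|^2+\tfrac\beta2\|u\|^2,\qquad \alpha\ge0,\ \beta>0, \tag{1}
$$

subject to $Ay=u$. Here $A$ is the nonnegative self-adjoint operator in $\mathcal H$ that acts, for each outcome, as $-\nabla\cdot(a\nabla\,\cdot)$ with zero Dirichlet data. With $\mathcal Ey=y+\alpha(y-\mathbb Ey)$, the unique minimizer satisfies

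$$
Ay=u,\qquad \beta Au=\bar y-\mathcal Ey. \tag{2}
$$

### 1.1 Representation of the random coefficient

Let $C_g(z)=(2\pi)^{-d}\int e^{ik\cdot z}S(k)\,dk$ be a covariance function, and let $(\lambda_i,\varphi_i)$ be the eigenpairs of the kernel $C_g(x-x')$ on $\mathcal D$. We set

$$
g(x)=\sum_{i\ge1}\sqrt{\lambda_i}\,\varphi_i(x)\,\xi_i,\qquad a=\exp F(g). \tag{3}
$$

The $\xi_i$ are independent, have variance one and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$. Centered Gaussian and uniform variables qualify. The space $\Omega$ is the product of their sample space with a further probability space $\Omega_0$, on which the data may also depend.

The function $F$ is smooth, $F'>0$, and all its derivatives of positive order are bounded. The choice $F(t)=t$ gives a lognormal coefficient. A bounded $F$ that equals $\log(1+t)$ on a compact subinterval of $(-1,\infty)$ gives the affine coefficient $1+g$ of [6], smoothly clipped so that it stays uniformly elliptic without truncation of (3).

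We consider two covariances.

**(M) Matérn.** Here $S(k)=c_g(\ell^{-2}+|k|^2)^{-\nu-d/2}$, with $0<\nu<1$ except in Section 2.4. We put

$$
S_\infty(k)=c_g|k|^{-2\nu-d},\qquad s=1+\nu,\qquad \gamma=F'(g)^2 .
$$

**(E) Separable exponential.** Here $d=2$ and $C_g(z)=\sigma_g^2\exp(-|z_1|/\ell_1-|z_2|/\ell_2)$, so that $S(k)=\sigma_g^2\prod_j2\ell_j/(1+\ell_j^2k_j^2)$. We put $\nu=1/2$ and

$$
S_\infty(k)=\frac{4\sigma_g^2}{\ell_1\ell_2k_1^2k_2^2},\qquad s=2,\qquad \gamma=F'(g)^2+\sigma_g^2F''(g)^2 .
$$

The $\varphi_i$ are the usual products of trigonometric functions [13]. Their explicit form gives $\sup_i\sqrt{\lambda_i}\|\nabla\varphi_i\|_\infty<\infty$.

In both cases $|k|^{-2}S_\infty(k)$ is homogeneous of degree $-2s-d$. We set $p=2d/(2s+d)$ and define

$$
\tau(x,k)=\frac{S_\infty(k)}{|k|^4}\,\mathbb E\big[\gamma\,(k\cdot\nabla y(x))^2\big],\qquad
\Theta(y)=\frac{\operatorname{vol}\{\tau>1\}}{(2\pi)^d}=\frac1{d(2\pi)^d}\int_{\mathcal D}\int_{|k|=1}\tau^{p/2}. \tag{4}
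$$

Since $\gamma>0$, we have $\Theta(y)>0$ for every nonzero $y$ that vanishes on $\partial\mathcal D$. In case (E), the angular singularity $|k_1k_2|^{-2/3}$ is integrable.

### 1.2 Measuring the rank

For $v\in\mathcal H$, let $\sigma_1(v)^2\ge\sigma_2(v)^2\ge\cdots$ be the eigenvalues of the kernel $\mathbb E[v(x)v(x')]$. The least $r$ such that some $\sum_{j\le r}Z_j(\omega)\phi_j(x)$ lies within $\varepsilon$ of $v$ is

$$
r_v(\varepsilon)=\min\Big\{r:\sum_{j>r}\sigma_j(v)^2\le\varepsilon^2\Big\}.
$$

A Galerkin solution matrix of rank $r$ represents such a sum. Lower bounds for $r_v$ therefore apply to every mesh, chaos basis and truncation of (3).

For $K\ge1$ we use the functional

$$
\mathcal W_K(v)=K^{-d}\sum_j\min\{K^{2s+d}\sigma_j(v)^2,1\}=\min_V\big\{K^{-d}\dim V+K^{2s}\|v-P_Vv\|^2\big\},
$$

where $V$ runs over subspaces of $L^2(\mathcal D)$ and $P_V$ is the orthogonal projection. Taking the sum of two minimizing subspaces shows that $\mathcal W_K^{1/2}$ is subadditive. Hence

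$$
\big|\mathcal W_K(v)^{1/2}-\mathcal W_K(v')^{1/2}\big|\le\mathcal W_K(v-v')^{1/2}\le K^s\|v-v'\|. \tag{5}
$$

## 2 A control problem with a stationary diffusion constraint

We first set optimality aside and consider any $y$ with

$$
Ay=f,\qquad f\in L^q(\Omega;L^2(\mathcal D))\ \text{ for some } q>2. \tag{6}
$$

### 2.1 Expanding the solution at high frequencies

Reflect $g$ and $a$ evenly, and $y$ and $f$ oddly, across the faces of $\mathcal D$. The equation then holds on the torus $\mathbb T=\mathbb R^d/4\mathbb Z^d$. Write $e=\nabla y$, $b=a\nabla y$ and $G=F(g)$.

Let $\delta_zv=v(\cdot+z)-v$. In case (E), let $\mathsf t_j$ be the shift by $z_j$ in the $j$th coordinate, and put $\delta_j=\mathsf t_j-I$ and $\Box=\delta_1\delta_2$. The covariances and the sub-Gaussian condition give, for $m\ge2$,

$$
\|\delta_zg(x)\|_{L^m(\Omega)}\lesssim\sqrt m\,|z|^\nu,\qquad\text{and in case (E)}\qquad \|\Box g(x)\|_{L^m(\Omega)}\lesssim\sqrt m\,|z_1z_2|^{1/2}. \tag{7}
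$$

Reflection preserves these bounds, because the folding map acts coordinatewise and does not increase distances.

By Sobolev embedding, $\|g\|_{C^\mu}$ has sub-Gaussian tails for $\mu<\nu$. Thus $\|a\|_{C^\mu}$ and $\|1/a\|_{C^\mu}$ have all moments. We write $M$ for any random variable with all moments, and $\|\cdot\|_m$ for the norm of $L^m(\Omega\times\mathbb T)$. By Hölder's inequality, multiplication by a factor with all moments costs an arbitrarily small decrease of $m$. We shall lower an exponent $m>2$ in this way finitely many times.

Let $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be real and even. Let $\Psi_K$ and $R_K$ be the Fourier multipliers with symbols $\psi(k/K)$ and $-ik\,\psi(k/K)/|k|^2$. Then

$$
R_Kv=\int_{\mathbb R^d}\rho_K(z)\,\delta_zv\,dz,
$$

where $\rho_K$ is a real, odd, vector-valued Schwartz function with $\int|\rho_K||z|^\mu\,dz\lesssim K^{-1-\mu}$ for $\mu\ge0$. Moreover,

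$$
R_K\cdot e=\Psi_Ky,\qquad R_K\cdot b=\Psi_K(-\Delta)^{-1}f. \tag{8}
$$

**Proposition 1.** *In both cases there is $m>2$ such that $\|e\|_m<\infty$ and*

$$
\|\Psi_Ky+F'(g)\,e\cdot R_Kg\|_m=o(K^{-1-\nu}),\qquad\|\Psi_Ky\|_m\lesssim K^{-1-\nu},\qquad\|\delta_ze\|_m+\|\delta_zb\|_m\lesssim|z|^\nu .
$$

*Proof.* Choose $\mu<\nu$ and $m\in(2,q)$ so that $\vartheta=d(1/2-1/m)$ satisfies $2\mu-\vartheta>\nu$ and $1-\vartheta>\nu$. Fix an outcome. The energy estimate gives $\|e\|_{L^2}\le M\|f\|_{L^2}$.

Apply $\delta_z$ to the equation and test with $\delta_zy$. Since $|(\delta_zf,\delta_zy)|\le|z|\,\|f\|_{L^2}\|\delta_ze\|_{L^2}$, we obtain $\|\delta_ze\|_{L^2}\le M|z|^\mu\|f\|_{L^2}$. The embedding $B^\mu_{2,\infty}\subset B^{\mu-\vartheta}_{m,\infty}$ then gives

$$
\|e\|_{L^m}\le M\|f\|_{L^2},\qquad\|\delta_ze\|_{L^m}\le M|z|^{\mu-\vartheta}\|f\|_{L^2}.
$$

Next, integrate the identity

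$$
\delta_z(ae)=a\,\delta_ze+e\,\delta_za+\delta_za\,\delta_ze \tag{9}
$$

against $\rho_K$. By (8),

$$
a\Psi_Ky=\Psi_K(-\Delta)^{-1}f-e\cdot R_Ka-\int\rho_K\cdot\delta_ze\;\delta_za\,dz .
$$

In $L^m(\mathbb T)$, the first term on the right is $O(K^{-2+\vartheta}\|f\|_{L^2})$ by Bernstein's inequality. The last is at most $MK^{-1-2\mu+\vartheta}\|f\|_{L^2}$. Taylor's formula gives $|R_Ka-aF'(g)R_Kg|\le MK^{-1-2\mu}$. Since $M\|f\|_{L^2}\in L^m(\Omega)$, the first estimate follows.

The second follows from the first and (7). Applying it to a Littlewood–Paley decomposition gives

$$
\|\delta_ze\|_m\lesssim\sum_{K\text{ dyadic}}\min\{1,K|z|\}K^{-\nu}\lesssim|z|^\nu .
$$

The product rule gives the bound for $b$. $\square$

In case (E), the error $o(K^{-3/2})$ is too large. The rank is decided by frequencies away from the coordinate axes, where $y$ has size only $K^{-2}$.

Call $\psi$ *admissible* if it is as above and, in case (E), also vanishes near the axes. Define

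$$
\begin{aligned}
\text{(M)}\quad&h=-F'(g)e,&&X_K=R_Kg,\\
\text{(E)}\quad&h=-\big(F'(g)e,\;F''(g)e\big),&&X_K=\Big(R_Kg,\ \int\rho_K\,\delta_1g\,\delta_2g\,dz\Big).
\end{aligned}
$$

For admissible $\psi$ in case (E), the kernel $\rho_K$ has integral zero in each variable separately, so $R_Kv=\int\rho_K\Box v\,dz$. Thus (7) gives, in both cases,

$$
\sup_x\|X_K(x)\|_{L^{m'}(\Omega)}\lesssim K^{-s}\qquad\text{for each } m'<\infty. \tag{10}
$$

We partition frequency space into *blocks*. In case (M), these are the unit ball and the dyadic annuli. In case (E), they are the products of the corresponding one-dimensional sets. The function $w(k)=S(k)/(1+|k|^2)$ varies by a bounded factor on each block.

**Proposition 2.** *Let $P_B$ be the Fourier projection onto a block $B$. Then*

$$
\|P_By\|_2^2\lesssim\int_Bw\,dk \tag{11}
$$

*uniformly in $B$. For every admissible $\psi$,*

$$
\|\Psi_Ky-h\cdot X_K\|_2=o(K^{-s}). \tag{12}
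$$

*Proof.* Case (M) is contained in Proposition 1, so we consider (E).

*Step 1: block estimates.* We have $|\Box a|\le M(|\Box g|+|\delta_1g\,\delta_2g|)$ and

$$
\Box b-a\Box e=\delta_1a\;\mathsf t_1\delta_2e+\delta_2a\;\mathsf t_2\delta_1e+\Box a\;\mathsf t_1\mathsf t_2e .
$$

By (7) and Proposition 1,

$$
\|\Box b-a\Box e\|_m\lesssim|z_1z_2|^{1/2}. \tag{13}
$$

Let $\Pi=\Pi_{K_1,K_2}$ be a smooth product Littlewood–Paley multiplier at frequencies $|k_j|\sim K_j$, where $K_j=1$ stands for $|k_j|\lesssim1$. We claim that

$$
\|\Pi y\|_{L^m(\Omega;L^2)}\lesssim(K_1+K_2)^{-1}(K_1K_2)^{-1/2},\qquad\|\Pi e\|_2+\|\Pi b\|_2\lesssim(K_1K_2)^{-1/2}. \tag{14}
$$

If some $K_j$ equals $1$, this follows from Proposition 1. Otherwise, let $\rho$ be the kernel whose symbol is $-ik/|k|^2$ times that of $\Pi$. It has integral zero in each variable, and rescaling gives

$$
|\rho(z)|\lesssim(K_1+K_2)^{-1}\prod_jK_j(1+K_j|z_j|)^{-3}.
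$$

As in (8),

$$
a\Pi y=\Pi(-\Delta)^{-1}f-\int\rho\cdot(\Box b-a\Box e)\,dz .
$$

The first term is $O((K_1+K_2)^{-2})$, and (13) bounds the second. This proves the claims for $y$ and $e$. Integrating (13) against the kernel of $\Pi$ bounds $\Pi b-a\Pi e$, which proves the claim for $b$. Estimate (11) follows from (14).

*Step 2: components with better increments.* Let $v$ be either $b$ or $(e_2,-e_1)$. In both cases $\|\nabla\cdot v\|_2<\infty$. For $K_2<K_1$, the relation $\partial_1v_1=\nabla\cdot v-\partial_2v_2$ gives

$$
\|\Pi v_1\|_2\lesssim (K_2/K_1)\|\Pi v_2\|_2+K_1^{-1}\|\Pi\nabla\cdot v\|_2 .
$$

Together with (14), this yields $\sum_{K_2}\|\Pi v_1\|_2^2\lesssim K_1^{-2}$. Hence $\|\delta_1v_1\|_2\lesssim|z_1|^{3/4}$. The coordinates may be exchanged. Interpolating with Proposition 1 and lowering $m$, we obtain

$$
\|\delta_1b_1\|_m+\|\delta_2b_2\|_m+\|\delta_1e_2\|_m+\|\delta_2e_1\|_m=o(|z|^{1/2}). \tag{15}
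$$

*Step 3: the expansion.* Apply $\delta_2$ to the exact identity

$$
\delta_1e_1=e_1\big(\exp(-\delta_1G)-1\big)+(\mathsf t_1a)^{-1}\delta_1b_1 .
$$

The first summand produces

$$
e_1\exp(-\delta_1G)\big(\exp(-\Box G)-1\big)+\delta_2e_1\;\mathsf t_2\big(\exp(-\delta_1G)-1\big).
$$

By (7) and (15), this equals $-e_1\Box G+o(|z|)$ in $\|\cdot\|_2$. The second summand produces $a^{-1}\Box b_1$, plus two products of an increment of $1/a$ with a translate of $\delta_1b_1$. These products are $o(|z|)$ by (15). The same argument applies to $e_2$, so

$$
\|\Box e+e\,\Box G-a^{-1}\Box b\|_2=o(|z|).
$$

The left side is bounded in $z$. Integration against $\rho_K$ therefore gives

$$
\Psi_Ky=-e\cdot\int\rho_K\Box G\,dz+a^{-1}\Psi_K(-\Delta)^{-1}f+o(K^{-2}).
$$

The middle term has spatial norm at most $MK^{-2}\|\Psi_Kf\|_{L^2}$, so it is $o(K^{-2})$ by dominated convergence. Finally, Taylor's formula and (7) give

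$$
\Box G=F'(g)\,\Box g+F''(g)\,\delta_1g\,\delta_2g+O(|z|^{3/2})
$$

in every norm $\|\cdot\|_{m'}$. This proves (12). $\square$

### 2.2 Counting the singular values

The amplitude $h$ in (12) depends on the same random variables as $X_K$. The next proof shows that this dependence disappears in the limit. Functions are now restricted to $\mathcal D$.

**Proposition 3.** *For every admissible $\psi$,*

$$
\lim_{K\to\infty}\mathcal W_K(\Psi_Ky)=(2\pi)^{-d}\iint\min\{\psi^2\tau,1\}\,dx\,dk .
$$

*Proof.* Define $\Sigma(k)=\psi^2S_\infty|k|^{-4}kk^T$ in case (M). In case (E), replace $kk^T$ by $\operatorname{diag}(kk^T,\sigma_g^2kk^T)$. Then $\Sigma$ is smooth and compactly supported, and $\psi^2\tau=\mathbb E[h^T\Sigma h]$. By (5) and (12), it suffices to show that

$$
\mathcal W_K(h\cdot X_K)\to(2\pi)^{-d}\iint\min\{\mathbb E[h^T\Sigma h],1\} \tag{16}
$$

for every $h\in L^m(\Omega\times\mathcal D)$, where $m>2$.

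*Step 1: decoupling.* By (5) and (10), the square root of the left side of (16) is Lipschitz in $h\in L^m$, uniformly in $K$. The right side is continuous in $h$. By density, we may assume that

$$
h=\sum_{l=1}^{L}Z_l\,\phi_l(x), \tag{17}
$$

where the $\phi_l\in C_c^\infty(\mathcal D)$ are vector-valued and the $Z_l$ are bounded, orthonormal, and depend only on $\Omega_0$ and $\xi_1,\dots,\xi_n$.

In the definition of $X_K$, replace $\xi_1,\dots,\xi_n$ by independent copies. This changes $g$ by a finite combination of eigenfunctions. In case (E) these are smooth on $\overline{\mathcal D}$. In case (M) they inherit from $C_g$ a Hölder exponent greater than $\nu$. Thus $X_K$ changes by $o(K^{-s})$ in mean square, which is negligible by (5).

Now $X_K$ is independent of the $Z_l$, and the second-moment kernel of $h\cdot X_K$ is

$$
\sum_l\phi_l(x)^T\,\mathbb E[X_K(x)X_K(x')^T]\,\phi_l(x'). \tag{18}
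$$

*Step 2: reduction to a stationary Gaussian field.* Restrict $\rho_K$ to a fixed small ball, so that on the supports of the $\phi_l$ only values of $g$ in $\mathcal D$ are used. The error decays faster than any power of $K$.

In case (E), also delete the diagonal part $\sum_i\lambda_i\,\delta_1\varphi_i\,\delta_2\varphi_i\,\xi_i^2$ of $\delta_1g\,\delta_2g$. Its mean is $\sigma_g^2\prod_j(1-e^{-|z_j|/\ell_j})=O(|z|^2)$. Its variance is at most a constant times

$$
\sup_i\lambda_i|\delta_1\varphi_i|^2\;\sum_i\lambda_i|\delta_2\varphi_i|^2\lesssim|z|^3 .
$$

The deletion therefore changes $X_K$ by $O(K^{-5/2})$.

What remains consists of linear forms and off-diagonal quadratic forms in the $\xi_i$. Their second moments are the same for all independent centered variables of variance one. So (18) is unchanged if the $\xi_i$ are taken to be Gaussian. Undoing the two negligible modifications, we may compute (18) with a stationary Gaussian field on $\mathbb R^d$.

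*Step 3: the spectral density.* Let $\Sigma_K(k)$ be $K^{2s+d}$ times the spectral density of $X_K$ at $Kk$. We claim that $\Sigma_K\to\Sigma$ in $L^1$. The field $R_Kg$ has spectral density $\psi(k/K)^2S(k)|k|^{-4}kk^T$, so the claim holds for this component.

In case (E), the second component equals

$$
\int\rho_K(z)\,g(x_1+z_1,x_2)\,g(x_1,x_2+z_2)\,dz .
$$

It is centered, because $\rho_K$ is odd, and it is uncorrelated with the first component. Let $\Gamma_K$ be the covariance function of $R_Kg$. By Wick's formula and the separability of $C_g$, the second component has covariance function

$$
C_g\,\Gamma_K-(R_KC_g)(R_KC_g)^T .
$$

After rescaling, multiplication by $C_g$ becomes convolution with an approximate identity of mass $\sigma_g^2$. The Fourier transform of $R_KC_g$ is $O(K^{-5})$ and is supported in $|k|\lesssim K$. The transform of the last product is therefore $O(K^{-8})$, with support in $|k|\lesssim K$. Since $2s+d=6$, it vanishes in the limit. This proves the claim.

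*Step 4: the Szegő limit.* The operator with kernel (18), multiplied by $K^{2s+d}$, is $\sum_l\phi_l^T\Sigma_K(-i\nabla/K)\phi_l$. Replacing $\Sigma_K$ by $\Sigma$ changes it by $O(K^d\|\Sigma_K-\Sigma\|_{L^1})=o(K^d)$ in trace norm. The eigenvalue sequence then changes by $o(K^d)$ in $\ell^1$. Call the resulting operator $Q_K$. It is nonnegative and bounded uniformly in $K$.

For $\phi,\chi\in C_c^\infty$, the operator $\phi\,\chi(-i\nabla/K)$ has Hilbert–Schmidt norm $O(K^{d/2})$. The commutator of its two factors has Hilbert–Schmidt norm $O(K^{d/2-1})$. Factors may therefore be reordered in a trace up to $o(K^d)$, which gives the classical limit

$$
K^{-d}\operatorname{tr}Q_K^j\to(2\pi)^{-d}\iint\Big(\sum_l\phi_l^T\Sigma\phi_l\Big)^j,\qquad j\ge1 .
$$

Uniform polynomial approximation of $\min\{t,1\}/t$ now yields (16). $\square$

We are ready for the main theorem.

**Theorem 1.** *Assume (E), or (M) with $0<\nu<1$.*

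*(a) If $y\ne0$ satisfies (6), then $0<\Theta(y)<\infty$ and*

$$
\lim_{j\to\infty}j\,\sigma_j(y)^p=\Theta(y),\qquad
r_y(\varepsilon)\sim\Big(\frac d{2s}\Big)^{\frac d{2s}}\,\Theta(y)^{1+\frac d{2s}}\;\varepsilon^{-d/s}\quad(\varepsilon\to0). \tag{19}
$$

*Accuracy $\varepsilon$ is also attained by the first $O(\varepsilon^{-d/s})$ Dirichlet sine functions, ordered by decreasing $w(k)$.*

*(b) Every $y$ in the domain of $A$ satisfies $\liminf_j j\,\sigma_j(y)^p\ge\Theta(y)$.*

*Proof.* Put $w_\infty=|k|^{-2}S_\infty$. Then $w\le w_\infty$. Polar coordinates show that $\min\{w_\infty,1\}$ is integrable and that $\Theta(y)<\infty$.

For $R>1$, let $U_R=\{R^{-1}\le|k|\le R\}$ in case (M), and $U_R=\{R^{-1}\le|k_1|,|k_2|\le R\}$ in case (E). Choose an admissible $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $U_{2R}$. For large $K$, the function $y-\Psi_Ky$ has no component in any block that meets $KU_R$.

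In the minimum defining $\mathcal W_K$, we either include each remaining block in $V$ or discard it, whichever is cheaper. By (11) and rescaling,

$$
\mathcal W_K(y-\Psi_Ky)\lesssim\int_{\mathbb R^d\setminus U_R}\min\{w_\infty,1\}\,dk ,
$$

with a constant independent of $R$ and $\psi$. Apply (5) and Proposition 3, and let $R\to\infty$. By the homogeneity of $\tau$,

$$
\lim_{K\to\infty}\mathcal W_K(y)=(2\pi)^{-d}\iint\min\{\tau,1\}=\frac{\Theta(y)}{1-p/2}.
$$

Let $n(t)=\#\{j:\sigma_j(y)^2>t\}$. With $t=K^{-2s-d}$, this limit reads

$$
\int_0^tn(t')\,dt'\sim\frac{\Theta(y)}{1-p/2}\,t^{1-p/2}.
$$

Since $n$ is monotone, $n(t)\sim\Theta(y)t^{-p/2}$. This is the first relation in (19). Summing the tail, with $2/p=1+2s/d$, gives the second.

Next, let $V$ be spanned by the sine functions with $w(k)>t$. By (11),

$$
t\dim V+\|y-P_Vy\|^2\lesssim\int\min\{w_\infty,t\}\,dk\lesssim t^{1-p/2}.
$$

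This proves the last assertion of (a).

For (b), multiply $y$ by the indicator of the event $\{\|Ay\|_{L^2(\mathcal D)}\le L\}$. The product satisfies (6), and its singular values do not exceed those of $y$. Apply (a) and let $L\to\infty$, using monotone convergence in (4). $\square$

### 2.3 Consequences for low-rank solvers

**Theorem 2.** *Assume (E), or (M) with $0<\nu<1$. Let $0\ne\bar y\in L^q(\Omega;L^2(\mathcal D))$ with $q>2$. For all $\alpha\ge0$ and $\beta>0$, the optimal state $y$ and the optimal control $u$ satisfy (19), with positive constants $\Theta(y)$ and $\Theta(u)$. In particular, in case (E),*

$$
r_y(\varepsilon)\sim\frac{\Theta(y)^{3/2}}{\sqrt2\,\varepsilon},\qquad r_u(\varepsilon)\sim\frac{\Theta(u)^{3/2}}{\sqrt2\,\varepsilon}.
$$

*Proof.* For almost every outcome, testing the second equation of (2) with $y$ gives

$$
(1+\alpha)\|y\|_{L^2}^2+\beta\|u\|_{L^2}^2=(\bar y+\alpha\mathbb Ey,\,y)_{L^2}. \tag{20}
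$$

Hence $y,u\in L^q(\Omega;L^2)$, and both equations in (2) have the form (6). If $y$ or $u$ vanished, (2) would force $\bar y=0$. Now apply Theorem 1. $\square$

**Remark 1.** In case (M), splitting $y$ at the mesh frequency and using (11) shows that a uniform $\mathbf Q_1$ space of dimension $J=O(\varepsilon^{-d/s})$ contains an approximation of accuracy $\varepsilon$. The necessary rank is thus a fixed fraction of this $J$. In two dimensions, the isotropic exponential covariance is (M) with $\nu=1/2$, and it requires rank of order $\varepsilon^{-4/3}$. The separable benchmark has the same Hölder exponent but requires only order $\varepsilon^{-1}$.

A large variance penalty does not produce a useful state of rank one.

**Corollary 1.** *Assume (E), or (M) with $0<\nu<1$, and fix $\beta>0$ and $\bar y\in\mathcal H$. As $\alpha\to\infty$, the optimal state and control tend to zero in $\mathcal H$.*

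*Proof.* Taking expectations in (20) gives

$$
\|y\|^2+\alpha\|y-\mathbb Ey\|^2+\beta\|u\|^2=(\bar y,y).
$$

The optimal pairs are therefore bounded. Every weak limit point lies in the graph of $A$ and has a deterministic state. That state has rank at most one, so Theorem 1(b) forces it to vanish. Thus $(\bar y,y)\to0$, and the identity gives strong convergence. $\square$

A truncated expansion hides this effect. In case (E) it makes the coefficient smooth, and every function in $C_c^\infty(\mathcal D)$ then becomes a state with zero variance and finite cost.

One might try to lower the rank by partitioning $\Omega$ and using a separate basis on each part, as in the nonlinear widths of [18]. Even exponentially many parts do not improve the order.

**Theorem 3.** *Under the assumptions of Theorem 1(a), there is $c>0$ such that, for all $r,N\ge1$ and all subspaces $V_1,\dots,V_N\subset L^2(\mathcal D)$ of dimension at most $r$,*

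$$
\Big(\mathbb E\min_i\operatorname{dist}(y,V_i)^2\Big)^{1/2}\ge c\,(r+\log N)^{-s/d}.
$$

*Proof.* Fix an admissible $\psi\ne0$. Approximate $h$ in $L^m$ by an amplitude $h'$ of the form (17). Let $\phi_l'$ consist of the first $d$ components of $\phi_l$, and set $\Xi_K=\sum_lZ_l\,\phi_l'\cdot R_Kg$.

By Steps 1–3 of Proposition 3, the quantities $K^{2s}\|\Xi_K\|^2$ and $K^{2s}(h'\cdot X_K,\Xi_K)$ have the same limit. As $h'\to h$, this limit tends to a finite positive number. By (10) and (12), we can therefore fix $h'$ so that, for large $K$,

$$
(\Psi_Ky,\Xi_K)\gtrsim K^{-2s},\qquad\|\Xi_K\|+\|\Psi_Ky\|\lesssim K^{-s}.
$$

For a unit vector $\chi\in L^2(\mathcal D)$, the variable $(\phi_l'\cdot R_Kg,\chi)_{L^2}$ is linear in the $\xi_i$. By Steps 2 and 3, it is sub-Gaussian with variance $O(K^{-2s-d})$. Take a $\frac12$-net of at most $5^r$ points in the unit sphere of each $\Psi_KV_i$. A union bound gives

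$$
\mathbb E\max_i\|P_{\Psi_KV_i}\Xi_K\|_{L^2}^2\lesssim(r+\log N)K^{-2s-d}.
$$

Let $v$ be a nearest point to $y$ in $\bigcup_iV_i$. Splitting $y=(y-v)+v$, we obtain

$$
K^{-2s}\lesssim K^{-s}\|y-v\|+\big(K^{-s}+\|y-v\|\big)K^{-s}\Big(\frac{r+\log N}{K^d}\Big)^{1/2}.
$$

Taking $K^d$ to be a large fixed multiple of $r+\log N$ gives $\|y-v\|\gtrsim K^{-s}$. $\square$

### 2.4 Smoother random fields

For $\nu>1$, the coefficient is continuously differentiable, so any deterministic $y\in C_c^\infty(\mathcal D)$ satisfies (6). Some regularity of the forcing is therefore necessary.

**Theorem 4.** *Assume (M) with $\nu\ge1$, and put $n=\lceil\nu\rceil-1$. Let (6) hold, and suppose that $\theta f\in L^q(\Omega;H^n(\mathcal D))$ for all $\theta\in C_c^\infty(\mathcal D)$. Then, for each such $\theta$,*

$$
\lim_jj\,\sigma_j(\theta y)^p=(2\pi)^{-d}\operatorname{vol}\{\theta^2\tau>1\}.
$$

*Consequently, $\liminf_jj\,\sigma_j(y)^p\ge\Theta(y)$.*

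*Proof.* Instead of reflecting, put $e=\theta\nabla y$ and multiply $g$ by a cutoff in $C_c^\infty(\mathcal D)$ that equals one near $\operatorname{supp}\theta$. The spectral representation of $C_g$ gives (10).

Take $\mu=n+\mu'<\nu$ close to $\nu$, with $0<\mu'<1$. Then $\|a\|_{C^\mu}\le M$. Differentiating the equation up to $n$ times and using interior difference quotients bounds $\nabla y$ locally in $B^\mu_{2,\infty}$. The bound is $M$ times the assumed norms of $f$.

In particular, $\nabla\cdot(ae)=-\theta f+a\nabla\theta\cdot\nabla y$ belongs to $H^n$. In mean square, we therefore have

$$
a^{-1}R_K\cdot(ae)=o(K^{-2-n}),\qquad\Psi_K(\theta y)-R_K\cdot e=R_K\cdot(y\nabla\theta)=O(K^{-2-\mu}).
$$

Both terms are $o(K^{-s})$. It remains to show that

$$
R_K\cdot(ae)=aR_K\cdot e+aF'(g)\,e\cdot R_Kg+o(K^{-s}), \tag{21}
$$

with a remainder controlled by the same random bound. For $n=0$, this is the calculation in Proposition 1.

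For $n\ge1$, write $R_K=\sum_{|\kappa|=n}R_{K,\kappa}\partial^\kappa$, where the $R_{K,\kappa}$ are annular multipliers of size $K^{-1-n}$. Up to terms in $B^{1+\mu'}_{2,\infty}$, we have $\partial^\kappa(ae)=a\,\partial^\kappa e+e\,\partial^\kappa a$. Up to terms in $C^{1+\mu'}$, we have $\partial^\kappa a=aF'(g)\,\partial^\kappa g$. The omitted terms contribute $O(K^{-2-\mu})$. By (9), moving the undifferentiated factors outside $R_{K,\kappa}$ costs the same order. This proves (21).

Thus (11) and (12) hold for $\theta y$, with $h=-F'(g)\theta\nabla y$. The eigenfunctions have every Hölder order below $2\nu$. The proofs of Proposition 3 and Theorem 1 now apply, with the $\phi_l$ supported where $g$ was left unchanged. Finally, multiplication by $0\le\theta\le1$ does not increase singular values, and we let $\theta\uparrow1$. $\square$

## 3 A control problem with a parabolic constraint

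We now integrate (1) over $(0,T)$ and impose $y'+Ay=u$ with $y(0)=0$. The adjoint equation is

$$
\beta(-u'+Au)=\bar y-\mathcal Ey,\qquad u(T)=0. \tag{22}
$$

We order the variables as time, randomness and space, following the Kronecker structure in [6]. A TT approximation with ranks $(r_1,r_2)$ then has the form

$$
\sum_{i\le r_1}\sum_{j\le r_2}\chi_i(t)\,Z_{ij}(\omega)\,\phi_j(x).
$$

Errors are measured in $L^2(0,T;\mathcal H)$. We use maximal regularity in the following form.

**Proposition 4.** *[11] Let $A$ be nonnegative and self-adjoint in a Hilbert space $H$, and let $1<q<\infty$. The solution of $v'+Av=f$, $v(0)=0$, satisfies $\|Av\|_{L^q(0,T;H)}\le C_q\|f\|_{L^q(0,T;H)}$, where $C_q$ depends only on $q$.*

**Theorem 5.** *Assume (E), or (M) with $0<\nu<1$. Let $0\ne\bar y\in L^q((0,T)\times\Omega;L^2(\mathcal D))$ with $q>2$, and let $(y,u)$ be optimal.*

*(a) For each of $y$ and $u$, the least $r_2$ permitting accuracy $\varepsilon$ obeys the rank law in (19). The constant is positive and is given by (4), with $\mathbb E$ replaced by $\int_0^T\mathbb E\,dt$.*

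*(b) Suppose also that $\|\bar y^{(j)}(t)\|\le B\,j!\min\{t,T-t\}^{-j}$ for all $j\ge0$. For $0<\epsilon\le\frac12$, there is a subspace of $L^2(0,T)$ of dimension at most*

$$
C\log\frac1\epsilon\;\log\frac{2+T\sqrt{(1+\alpha)/\beta}}{\epsilon}
$$

*such that projection onto it approximates $y$ and $\sqrt\beta\,u$ within $\epsilon B\sqrt T$. The constant $C$ is absolute. Consequently, for fixed data, accuracy $\varepsilon$ is attained with $r_1=O(\log^2(1/\varepsilon))$ and an asymptotically minimal $r_2$.*

The hypothesis in (b) holds for time-independent targets. It also holds for the solution of the forward problem with a constant source and zero initial value.

*Proof.* (a) Identity (20) remains valid with space-time norms, so $u\in L^q(\Omega;L^2((0,T)\times\mathcal D))$. The state equation and (22) then give $y,u\in L^q(\Omega;L^\infty(0,T;L^2))$. By Proposition 4, applied for each outcome, both $Ay$ and $Au$ belong to $L^q((0,T)\times\Omega;L^2)$. Neither $y$ nor $u$ vanishes, since $\bar y\ne0$. Now apply Theorem 1 with $\Omega_0$ replaced by $(0,T)\times\Omega_0$. Normalizing the time measure scales $\sigma_j^2$ and $\tau$ by the same factor.

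(b) Eliminating $u$ gives $-\beta y''+\beta A^2y+\mathcal Ey=\bar y$ in the weak sense. For an interval $I$, define

$$
N_j(I)^2=\int_I\Big(\beta\|y^{(j+1)}\|^2+\beta\|Ay^{(j)}\|^2+(\mathcal Ey^{(j)},y^{(j)})\Big)dt .
$$

This quantity controls the norms of $y^{(j)}$ and $\sqrt\beta\,u^{(j)}$ on $I$. The energy identity and the inequality $\int_0^T(\|y'\|^2+\|Ay\|^2)\le\int_0^T\|u\|^2$ give $N_0((0,T))\le B\sqrt T$.

Differentiate the equation $j\ge1$ times, which is justified by mollification in time. Test with $\zeta^2y^{(j)}$, where the cutoff $\zeta$ is supported in $I'$ and equals one on $I$. Since $\mathcal E$ is bounded below by the identity,

$$
N_j(I)\le2\|\zeta'\|_\infty N_{j-1}(I')+\|\bar y^{(j)}\|_{L^2(I';\mathcal H)} .
$$

Let $I$ have length $l$ and distance at least $l$ from both endpoints. Let $I^*$ be its enlargement by $l/2$ on each side. Iterating with margins $l/(2j)$ gives

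$$
N_j(I)\le(4j/l)^j\big(N_0(I^*)+B\sqrt{2l}\big).
$$

Divide $I$ into $24$ equal parts and use Taylor polynomials of degree less than $j$ on each. The resulting error is $O\big(2^{-j}(N_0(I^*)+B\sqrt{l})\big)$.

Apply this to the intervals $[2^{-i-1}T,2^{-i}T]$, $1\le i<L$, and to their mirror images. The enlarged intervals have bounded overlap, so the total error is $O(2^{-j}B\sqrt T)$.

On the two remaining end intervals, approximate by zero. The state equation and (22) give

$$
\sup_t\big(\|y(t)\|+\sqrt\beta\,\|u(t)\|\big)\le3BT\sqrt{(1+\alpha)/\beta},
$$

so the error there is $O\big(2^{-L/2}\,T\sqrt{(1+\alpha)/\beta}\;B\sqrt T\big)$. The space has dimension $O(jL)$. Choosing $j$ and $L$ to make both errors at most $\epsilon B\sqrt T/2$ proves the bound.

Finally, the temporal and spatial projections commute, so the squared error of their product is at most the sum of their squared errors. Taking these errors to be $\varepsilon^2$ and $\varepsilon\sqrt{1-\varepsilon^2}$ proves the last assertion. $\square$

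## 4 Conclusions and outlook

For separable exponential fields in two dimensions and Matérn fields with $\nu<1$, we have determined the asymptotic rank of the optimal state and control, including the constant. The spatial rank grows algebraically as the accuracy increases. The penalties $\alpha$ and $\beta$ affect only the constant, and an adaptively computed basis improves on a fixed sine basis only by a constant factor. In the parabolic problem with an analytic target, the temporal rank stays polylogarithmic. The growth of the spatial TT-rank thus belongs to the solution, although a particular solver may add growth of its own.

These statements concern the limit $\varepsilon\to0$, with accuracy measured against the untruncated model. They do not preclude small ranks when only a few Karhunen–Loève terms are retained, as in the experiments of [6]. We have not estimated where the asymptotic regime begins as a function of $\alpha$ and $\beta$. For $\nu\ge1$, the matching upper bound up to the boundary also remains open.
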